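# On the Aubin property of the enhanced solution map without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a parameterized generalized equation over a fixed set given by finitely many $C^2$ equalities and inequalities, and assume that the derivative with respect to the parameter is surjective. Without any constraint qualification, we prove that the enhanced (primal-dual) solution map has the Aubin property if and only if the critical face condition holds together with a constant rank condition attached to the faces of the critical cone. The multiplier sets may be unbounded. The rank condition alone is equivalent to the calmness assumption under which Kruger, Minchenko and Outrata estimated the coderivative of this map, and also to the validity of their estimate. If the constraints have the error bound property, in particular under the relaxed Mangasarian–Fromovitz constraint qualification, it also characterizes the Lipschitzian behaviour of the multiplier sets. In that case the Aubin property of the enhanced map forces local uniqueness of the primal solution.

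**Keywords** Generalized equations · Aubin property · Calmness · Lagrange multipliers · Constant rank conditions · Critical face condition

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31

## 1 Introduction

This article is concerned with equilibria over the set

$$C=\{x\in\mathbb R^n\mid f_i(x)=0,\ i\in I_1;\ f_i(x)\le 0,\ i\in I_2\},\tag{1}$$

where $I_1$ and $I_2$ partition $I=\{1,\dots,m\}$. They are described by the *generalized equation*

$$0\in F(p,x)+N_C(x)\tag{2}$$

with a parameter $p\in\mathbb R^s$. The *solution map* of (2) is denoted by $S$. As in [12], $N$ stands for the Fréchet normal cone, $\overline N$ for the limiting normal cone and $\overline D^*$ for the limiting coderivative.

Put $f=(f_1,\dots,f_m)^T$ and $E^\circ=\{\lambda\in\mathbb R^m\mid\lambda_i\ge0,\ i\in I_2\}$. The *Lagrangian* and the *complementarity set* are

$$\mathcal L(p,x,\lambda):=F(p,x)+\nabla f(x)^T\lambda,\qquad Z:=\{(x,\lambda)\in C\times E^\circ\mid\lambda_if_i(x)=0,\ i\in I\}.$$

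The Karush–Kuhn–Tucker (KKT) system of (2) defines the *enhanced solution map*

$$S^e(p):=\{(x,\lambda)\in Z\mid\mathcal L(p,x,\lambda)=0\}.$$

We fix $(\bar p,\bar x,\bar\lambda)\in\operatorname{gph}S^e$ and suppose that $f(\bar x)=0$. Nothing is lost by this: an inactive constraint has zero multiplier at all nearby points, and deleting it affects none of the properties studied below. We write

$$a_i:=\nabla f_i(\bar x),\qquad \bar x^*:=\nabla f(\bar x)^T\bar\lambda=-F(\bar p,\bar x),\qquad H:=\nabla_x\mathcal L(\bar p,\bar x,\bar\lambda).$$

The *linearized cone* and the *critical cone* are

$$\Gamma:=\{z\mid\langle a_i,z\rangle=0,\ i\in I_1;\ \langle a_i,z\rangle\le0,\ i\in I_2\},\qquad K:=\{z\in\Gamma\mid\langle\bar x^*,z\rangle=0\}.$$

**Definition 1** A multifunction $G$ has the *Aubin property* around $(\bar p,\bar y)\in\operatorname{gph}G$ if, for some $L>0$ and some neighbourhoods $U$ of $\bar p$ and $V$ of $\bar y$,

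$$G(p)\cap V\subset G(p')+L\|p-p'\|\mathbb B,\qquad p,p'\in U.$$

It is *calm* at $(\bar p,\bar y)$ if this is required only for $p'=\bar p$.

Kruger, Minchenko and Outrata [12] studied $S^e$ under the *relaxed Mangasarian–Fromovitz constraint qualification* (RMFCQ), which coincides with the condition CRSC of [5]. It requires the vectors $\nabla f_i(x)$ with $a_i\perp\Gamma$ to have constant rank near $\bar x$. They considered the multifunctions

$$\begin{aligned}\mathcal N(\beta)&:=\{(x,\lambda)\mid\beta+(\lambda,f(x))\in\operatorname{gph}N_{E^\circ}\},\\ \mathcal M(\xi,\beta)&:=\{(p,x,\lambda)\mid\mathcal L(p,x,\lambda)=\xi,\ (x,\lambda)\in\mathcal N(\beta)\}.\end{aligned}$$

Assuming that $\mathcal M$ is calm, they proved [12, Theorem 5] that, for all $(x^*,\lambda^*)$,

$$\begin{aligned}\overline D^*S^e(\bar p,\bar x,\bar\lambda)(x^*,\lambda^*)\subset\{\nabla_pF(\bar p,\bar x)^Tu\mid\ &\exists v:\ 0=x^*+H^Tu+\nabla f(\bar x)^Tv,\\ &0\in\lambda^*+\nabla f(\bar x)u+\overline D^*N_{E^\circ}(\bar\lambda,0)(-v)\}.\end{aligned}\tag{3}$$

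Such estimates are commonly used to test the Aubin property. For KKT systems, this property is well understood when the right-hand sides of the constraints are perturbed as well. Dontchev and Rockafellar [6] showed that it then amounts to Robinson's strong regularity [17], and so forces linear independence of the active gradients (LICQ). Recent work on nonpolyhedral problems with such perturbations includes [7,14]. The analysis in [6] rests on the following condition.

**Definition 2** [6] The *critical face condition* (CFC) holds for $(H,K)$ if, for all faces $\Phi_2\subset\Phi_1$ of $K$,

$$u\in\Phi_1-\Phi_2,\quad H^Tu\in(\Phi_1-\Phi_2)^\circ\quad\Longrightarrow\quad u=0.$$

By [6, Theorems 1 and 2] and positive homogeneity, CFC holds if and only if $y\in Hz+N_K(z)$ has exactly one solution $z$ for each $y\in\mathbb R^n$.

In the setting of [12] the constraints do not move, and $S^e$ can have the Aubin property with unbounded multiplier sets. This raises the question: *what takes the place of LICQ?*

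We answer it for $F\in C^1$, $f\in C^2$ and surjective $\nabla_pF(\bar p,\bar x)$. The answer is a *facial rank condition* (FRC), and no constraint qualification is assumed in the following equivalences:

$$S^e\text{ has the Aubin property}\iff\text{FRC and CFC},$$

$$\text{FRC}\iff\mathcal N\text{ is calm}\iff\mathcal M\text{ is calm}\iff\text{estimate (3) holds}.$$

In particular, the calmness assumption of [12] is necessary for (3), and it holds automatically whenever $S^e$ has the Aubin property.

Sufficient conditions for the calmness of $\mathcal N$, in terms of subsystems of (1), were found by Henrion, Outrata and Surowiec [10]. Adam, Henrion and Outrata [1] showed that the calmness assumptions for the original and the enhanced equation can differ greatly. Stability of the primal solutions under Janin's constant rank constraint qualification (CRCQ) [11] is treated by Lu [13]. For nonlinear semidefinite programs, the recent preprint [19] studies the Aubin property of optimal primal-dual pairs under tilt perturbations, in connection with a joint error bound. In our characterization, $F$ need not be a gradient and neither optimality nor an error bound is assumed. The main point is that the rank condition is *necessary*.

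Section 2 introduces FRC and compares it with known conditions. Section 3 relates it to error bounds, calmness and active index sets. The Aubin property of $S^e$ is characterized in Sect. 4, where parameter-dependent constraints are also covered. Section 5 contains applications to primal solutions and multipliers. In Sects. 2 and 3, $f$ is only assumed continuously differentiable, and $F$ plays no role.

## 2 The facial rank condition

For $x\in C$ and $\lambda\in E^\circ$, set

$$I(x):=\{i\in I\mid f_i(x)=0\},\qquad I^+(\lambda):=I_1\cup\{i\in I_2\mid\lambda_i>0\},\qquad P:=I^+(\bar\lambda).$$

Thus $(x,\lambda)\in Z$ if and only if $I^+(\lambda)\subset I(x)$. The letters $Q,A,J$ always denote subsets of $I$ containing $I_1$. For $Q\subset A$, put

$$\begin{aligned}C_Q&:=\{x\in C\mid f_i(x)=0,\ i\in Q\},\\ K_{Q,A}&:=\{z\mid\langle a_i,z\rangle=0,\ i\in Q;\ \langle a_i,z\rangle\le0,\ i\in A\setminus Q\},\qquad K_Q:=K_{Q,I}.\end{aligned}$$

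Then $K_Q$ is the linearized cone of the system $C_Q$, $K_P=K$, and

$$K_{Q,A}^\circ=\operatorname{span}\{a_i,\ i\in Q\}+\operatorname{cone}\{a_i,\ i\in A\setminus Q\}.$$

Define the *closure* of $Q$ by

$$\widehat Q:=\{i\in I\mid\langle a_i,z\rangle=0\text{ for all }z\in K_Q\}.$$

This is the index set that appears in RMFCQ for the system $C_Q$. Clearly $K_{\widehat Q}=K_Q$.

We call $J$ *closed* if $J=\widehat J$. Summing suitable elements of $K_J$ shows that $J$ is closed if and only if there is a vector $z_J$ with

$$\langle a_i,z_J\rangle=0,\ i\in J,\qquad\langle a_i,z_J\rangle<0,\ i\notin J.\tag{4}$$

So the closed sets are the active index sets of the linearized system, and intersections of closed sets are closed.

Let $\mathcal J$ be the family of closed sets containing $P$. The cones $K_J$, $J\in\mathcal J$, are exactly the faces of $K$. Hence $\mathcal J$ depends on $\bar\lambda$ only through $\bar x^*$.

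**Lemma 1** *Let $Q\subset A$.*

(i) *If $A$ is closed and $z\in K_{Q,A}$, then $z+\tau z_A\in K_Q$ for all large $\tau$. Moreover, $K_{Q,A}=K_Q-K_A$.*

(ii) *If $\widehat Q\subset A$, then $K_{Q,A}=K_{\widehat Q,A}$.*

*Proof* Assertion (i) follows from (4) and the obvious inclusion $K_Q-K_A\subset K_{Q,A}$. In case (ii), it gives $K_{Q,A}\subset K_{Q,\widehat Q}=K_Q-K_Q$, and the last set is orthogonal to $a_i$, $i\in\widehat Q$. □

A *basis* of $J$ is a possibly empty set $B\subset J$ such that $\{a_i,\ i\in B\}$ is a basis of $\operatorname{span}\{a_i,\ i\in J\}$. For closed $J$, put

$$D_{J,B}:=\{x\mid f_i(x)=0,\ i\in B;\ f_i(x)\le0,\ i\notin J\}\supset C_J.$$

By (4), this system satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at $\bar x$.

**Definition 3** The *facial rank condition* (FRC) holds at $(\bar x,\bar x^*)$ if each $J\in\mathcal J$ has a basis $B$ such that $\{\nabla f_i(x),\ i\in J\}$ has constant rank for $x\in D_{J,B}$ near $\bar x$.

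FRC follows from CRCQ, from its relaxed version [15], and from the strong CRSC condition of [4]. The idea of testing the rank only along a manifold cut out by some of the constraints is due to Andreani, da Rosa and Secchin [2]. It was extended to directionally active constraints in [3], for the purpose of second order optimality conditions. FRC is a condition of the same kind. It involves only the faces of the critical cone, and only the part of each manifold on which the inequalities outside $J$ hold.

**Lemma 2** *Let $J$ be closed and $B$ a basis of $J$. The vectors $\{\nabla f_i(x),\ i\in J\}$ have constant rank on $D_{J,B}$ near $\bar x$ if and only if $D_{J,B}$ and $C_J$ coincide near $\bar x$. In this case, there are points $x\in C$ arbitrarily close to $\bar x$ with $I(x)=J$.*

*Proof* Let $T:=K_{J,J}$. Parameterize the manifold $\{x\mid f_i(x)=0,\ i\in B\}$ near $\bar x$ by a $C^1$ map $\psi(z)=\bar x+z+o(\|z\|)$, $z\in T$. Put $g_i:=f_i\circ\psi$ and $D:=\psi^{-1}(D_{J,B})$. The rank at $\psi(z)$ equals $|B|$ exactly when $\nabla g_j(z)=0$ for all $j\in J$.

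Scale $z_J$ so that $\langle a_i,z_J+e\rangle\le-1$ for $i\notin J$ and $\|e\|\le1$. Near $0$, each $g_i$, $i\notin J$, then strictly decreases in all directions $z_J+e$ with $e\in T$, $\|e\|\le1$.

Suppose the rank is constant. For small $z\in D$, put $z':=z+\|z\|z_J$. Both segments $[0,z']$ and $[z,z']$ lie in $D$. Hence $g_j(z)=g_j(z')=g_j(0)=0$ for $j\in J$, that is, $\psi(z)\in C_J$.

Conversely, suppose the functions $g_j$, $j\in J$, vanish on $D$ near $0$. For small $z\in D$ and small $t>0$, the point $z+tz_J$ is interior to $D$. Thus $\nabla g_j(z+tz_J)=0$, and $t\downarrow0$ gives $\nabla g_j(z)=0$. Finally, $I(\psi(tz_J))=J$ for small $t>0$. □

FRC can hold when RMFCQ fails.

*Example 1* Consider the inequalities $f_1(x):=x_2\le0$ and $f_2(x):=-x_2(1+x_1)\le0$ at $\bar x=0\in\mathbb R^2$. The only closed set is $J=\{1,2\}$. Since $f_2$ vanishes on $D_{J,\{1\}}$, FRC holds for every $\bar x^*\in\Gamma^\circ$. The gradients have rank 1 at $\bar x$ and rank 2 when $x_2\ne0$, so RMFCQ and CRCQ fail. △

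For analytic data, FRC reduces to a family of Abadie constraint qualifications.

**Proposition 1** *If $f$ is real analytic, then FRC holds at $(\bar x,\bar x^*)$ if and only if the tangent cone to $C_J$ at $\bar x$ equals $K_J$ for every $J\in\mathcal J$.*

*Proof* Necessity follows from Lemma 2 and MFCQ for $D_{J,B}$. For sufficiency, take $\psi$ analytic in the preceding proof. Suppose $g_j\not\equiv0$ for some $j\in J$. The lowest order homogeneous term of $g_j$ vanishes on the tangent cone to $\psi^{-1}(C_J)$ at $0$, which is $K_J$. This is impossible because $K_J$ has nonempty interior in $T$. So all $g_j$, $j\in J$, vanish identically, and Lemma 2 applies. □

## 3 FRC, error bounds and calmness

Put

$$\rho_Q(y):=\sum_{i\in Q}|f_i(y)|+\sum_{i\notin Q}\max\{f_i(y),0\}.$$

The system $C_Q$ has the *error bound property* at $\bar x$ if $\operatorname{dist}(y,C_Q)\le\alpha\rho_Q(y)$ for some $\alpha>0$ and all $y$ near $\bar x$. For a system of the form (1), this property follows from MFCQ [16]. It also follows from RMFCQ: see [12, Theorem 4] and, for $C^1$ data, [8].

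The main device of this section is to sort limiting normals according to the active set along which they arise. For $Q\subset A$, define

$$N_{Q,A}:=\{\lim x_k^*\mid x_k\to\bar x,\ x_k\in C,\ I(x_k)=A,\ x_k^*\in N_{C_Q}(x_k)\}.$$

This is a closed cone if $A$ occurs as an active set arbitrarily close to $\bar x$, and it is empty otherwise.

A componentwise computation shows that $\overline N_{\operatorname{gph}N_{E^\circ}}(\bar\lambda,0)$ consists of the pairs $(w,v)$ such that

$$w_i=0\quad(i\in P),\qquad w_iv_i=0\ \text{ or }\ w_i<0<v_i\quad(i\notin P).\tag{5}$$

**Theorem 1** *Let $f$ be continuously differentiable. The following are equivalent:*

(i) *FRC holds at $(\bar x,\bar x^*)$;*

(ii) *each system $C_Q$ with $Q\supset P$ has the error bound property at $\bar x$;*

(iii) *$\mathcal N$ is calm at $(0,\bar x,\bar\lambda)$;*

(iv) *$\overline N_Z(\bar x,\bar\lambda)\subset\{(\nabla f(\bar x)^Tv,w)\mid(w,v)\text{ satisfies (5)}\}$;*

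(v) *$N_{Q,A}\subset K_{Q,A}^\circ$ whenever $P\subset Q\subset A$.*

The implication (ii)⇒(iii) goes back to [10, Section 3], and (iii)⇒(iv) is a known calculus rule. For the others we need three lemmas. Put

$$W_{Q,A}:=\{w\in\mathbb R^m\mid w_i=0,\ i\in Q;\ w_i\le0,\ i\in A\setminus Q\}.$$

**Lemma 3** *One has*

$$\overline N_Z(\bar x,\bar\lambda)=\bigcup_{P\subset Q\subset A}N_{Q,A}\times W_{Q,A},\tag{6}$$

$$N_{Q,A}+K_{Q,A}^\circ\subset N_{Q,A}\subset N_{Q',A}\qquad\text{for }Q\subset Q'\subset A.\tag{7}$$

*Proof* Let $(x,\lambda)\in Z$, $Q=I^+(\lambda)$, $A=I(x)$ and $Y:=\{\mu\in E^\circ\mid\mu_i=0,\ i\notin A\}$. Near $(x,\lambda)$,

$$(C_Q\times\{\lambda\})\cup(\{x\}\times Y)\subset Z\subset C_Q\times Y.$$

The first and the last set both have the Fréchet normal cone $N_{C_Q}(x)\times W_{Q,A}$ at $(x,\lambda)$. Hence so does $Z$.

Now $I^+(\lambda)\supset P$ for $\lambda$ near $\bar\lambda$, and every $Q\supset P$ equals $I^+(\lambda)$ for some $\lambda$ arbitrarily close to $\bar\lambda$. As there are finitely many pairs $(Q,A)$, (6) follows.

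The convex cone $N_{C_Q}(x)$ contains $\pm\nabla f_i(x)$ for $i\in Q$ and $\nabla f_i(x)$ for $i\in A$. This gives the first inclusion in (7). The second holds because $C_{Q'}\subset C_Q$. □

The next fact is standard.

**Lemma 4** *Let $C$ have the error bound property at $\bar x$ with constant $\alpha$. If $x\in C$ is near $\bar x$ and $x^*\in N_C(x)$, then $x^*=\nabla f(x)^T\lambda$ for some $\lambda$ with $(x,\lambda)\in Z$ and $\|\lambda\|_\infty\le\alpha\|x^*\|$.*

*Proof* We have

$$\langle x^*,y-x\rangle\le\|x^*\|\operatorname{dist}(y,C)+o(\|y-x\|)\le\alpha\|x^*\|\rho_{I_1}(y)+o(\|y-x\|).$$

The directional derivative of $\rho_{I_1}$ at $x$ is the support function of the compact convex set $\{\nabla f(x)^T\lambda\mid(x,\lambda)\in Z,\ \|\lambda\|_\infty\le1\}$. The assertion follows. □

**Lemma 5** *Suppose $N_{J,A}\subset K_{J,A}^\circ$ for all $A\supset J$. Let $y_k\to\bar x$ and $t_k:=\operatorname{dist}(y_k,C_J)>0$. Then there are $A\supset J$ and $h\notin K_{J,A}$ such that, along a subsequence, $f_i(y_k)/t_k\to\langle a_i,h\rangle$ for all $i\in A$.*

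*Proof* Let $x_k$ be a nearest point to $y_k$ in $C_J$. Along a subsequence, $I(x_k)=A$ is constant and $(y_k-x_k)/t_k\to h$ with $\|h\|=1$. Since $y_k-x_k\in N_{C_J}(x_k)$, we get $h\in N_{J,A}\subset K_{J,A}^\circ$. Therefore $h\notin K_{J,A}$. The limits follow from $f_i(x_k)=0$, $i\in A$. □

*Proof of Theorem 1* (i)⇒(ii). We prove the stronger statement that, for some $\alpha>0$ and all $y$ near $\bar x$,

$$\operatorname{dist}(y,C_{\widehat Q})\le\alpha\rho_Q(y)\qquad\text{whenever }\widehat Q\in\mathcal J.\tag{8}$$

Let $J:=\widehat Q\in\mathcal J$. By Lemma 2, $C_J$ coincides near $\bar x$ with a system $D_{J,B}$, which satisfies MFCQ. Lemma 4, applied to that system, yields

$$N_{J,A}\subset\operatorname{span}\{a_i,\ i\in B\}+\operatorname{cone}\{a_i,\ i\in A\setminus J\}=K_{J,A}^\circ,\qquad A\supset J.$$

If (8) fails for $Q$, there are $y_k\to\bar x$ with $t_k:=\operatorname{dist}(y_k,C_J)>0$ and $\rho_Q(y_k)/t_k\to0$. The vector $h$ of Lemma 5 then lies in $K_{Q,A}$. But $K_{Q,A}=K_{J,A}$ by Lemma 1(ii), a contradiction.

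(ii)⇒(iii). Let $(x,\lambda)\in\mathcal N(\beta',\beta'')$ be near $(\bar x,\bar\lambda)$, with $(\beta',\beta'')$ small. Put $\mu:=\lambda+\beta'\in E^\circ$ and $Q:=I^+(\mu)\supset P$. Then $\rho_Q(x)\le\|\beta''\|_1$. So there is an $x'\in C_Q$ with $\|x-x'\|\le\alpha\|\beta''\|_1$, and $(x',\mu)\in Z=\mathcal N(0)$.

(iii)⇒(iv). If $g$ is $C^1$, $\Omega$ is closed and $\beta\mapsto g^{-1}(\Omega-\beta)$ is calm at $(0,\bar y)$, then $\overline N_{g^{-1}(\Omega)}(\bar y)\subset\nabla g(\bar y)^T\overline N_\Omega(g(\bar y))$ [9, Theorem 4.1]. Apply this to $g(x,\lambda)=(\lambda,f(x))$ and $\Omega=\operatorname{gph}N_{E^\circ}$.

(iv)⇒(v). Let $x^*\in N_{Q,A}$. Set $w_i=0$ on $Q$, $w_i=-1$ on $A\setminus Q$, and $w_i=1$ outside $A$. By (6), $(x^*,w)\in\overline N_Z(\bar x,\bar\lambda)$. Hence $x^*=\sum v_ia_i$ with $(w,v)$ satisfying (5). This forces $v_i\ge0$ on $A\setminus Q$ and $v_i=0$ outside $A$. Thus $x^*\in K_{Q,A}^\circ$.

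(v)⇒(i). Let $J\in\mathcal J$ and let $B$ be any basis of $J$. Suppose $y_k\to\bar x$ with $y_k\in D_{J,B}\setminus C_J$. The vector $h$ of Lemma 5 is orthogonal to $a_i$ for $i\in B$, hence for $i\in J$. It also satisfies $\langle a_i,h\rangle\le0$ for $i\in A\setminus J$. So $h\in K_{J,A}$, a contradiction. Therefore $D_{J,B}=C_J$ near $\bar x$, and Lemma 2 gives FRC. □

**Corollary 1** *Suppose FRC holds at $(\bar x,\bar x^*)$. Then, for $x\in C$ near $\bar x$,*

$$\widehat{I(x)}\in\mathcal J\quad\Longrightarrow\quad I(x)\in\mathcal J.\tag{9}$$

*Moreover, for $P\subset Q\subset A$,*

$$N_{Q,A}=K_{Q,A}^\circ\ \text{ if }A\in\mathcal J,\qquad N_{Q,A}=\emptyset\ \text{ otherwise}.\tag{10}$$

*Proof* For (9), use (8) with $y=x$ and $Q=I(x)$. By (9) and Lemma 2, the active sets containing $P$ that occur arbitrarily close to $\bar x$ are exactly the members of $\mathcal J$. For these, $0\in N_{Q,A}$. Now (10) follows from (7) and Theorem 1(v). □

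Under RMFCQ, the combinatorial property (9) is already sufficient. The calmness of $\mathcal N$ can then be read off from the gradients at $\bar x$ and the list of nearby active sets.

**Theorem 2** *Let $C$ have the error bound property at $\bar x$. Then FRC holds at $(\bar x,\bar x^*)$ if and only if (9) holds for all $x\in C$ near $\bar x$.*

*Proof* Suppose (9) holds and FRC fails. By Lemma 2, there are $J\in\mathcal J$, a basis $B$ of $J$, and $y_k\to\bar x$ with $y_k\in D_{J,B}\setminus C_J$. Put $r_k:=\max_{j\in J}|f_j(y_k)|$, so that $0<r_k\to0$. Along a subsequence, $f_i(y_k)/r_k\to b_i\in[-\infty,1]$ for all $i$. Here $b_i=0$ for $i\in B$, and $\max_{j\in J}|b_j|=1$. Set

$$\Pi_k:=r_k^{-1}(C-y_k),\qquad\Pi:=\{u\mid b_i+\langle a_i,u\rangle=0,\ i\in I_1;\ b_i+\langle a_i,u\rangle\le0,\ i\in I_2\}.$$

Whenever $u_k\to u$, we have

$$f_i(y_k+r_ku_k)/r_k\to b_i+\langle a_i,u\rangle.\tag{11}$$

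Thus cluster points of sequences $u_k\in\Pi_k$ belong to $\Pi$. By the error bound and (11), each point of $\Pi$ is the limit of such a sequence. Since $\rho_{I_1}(y_k)\le mr_k$, the error bound also shows that $\Pi\ne\emptyset$.

Let $c:=\sum_{j\in J}a_j$. The function $\langle c,\cdot\rangle$ is bounded above on the polyhedron $\Pi$, so it attains its maximum at some $\bar u$. Let $u_k$ maximize $\langle c,u\rangle-\|u-\bar u\|^2$ over $\Pi_k\cap(\bar u+\mathbb B)$. By the preceding paragraph, $u_k\to\bar u$. For large $k$, therefore,

$$c-2(u_k-\bar u)\in N_C(x_k),\qquad x_k:=y_k+r_ku_k.$$

We may assume that $I(x_k)=A$ is constant. Lemma 4 then gives $c\in\operatorname{span}\{a_i,\ i\in A\}$.

For $z\in K_A$, the numbers $\langle a_j,z\rangle$, $j\in J$, are nonpositive and sum to $\langle c,z\rangle=0$. So $J\subset\widehat A$, and (9) gives $J\subset A$. By (11), $b_j+\langle a_j,\bar u\rangle=0$ for all $j\in J$. Taking $j\in B$ shows that $\bar u$ is orthogonal to all $a_j$, $j\in J$. Hence $b_j=0$ for all $j\in J$, a contradiction. □

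## 4 The enhanced solution map

From now on we assume the following.

**(A)** $F$ is continuously differentiable, $f$ is twice continuously differentiable, and $\nabla_pF(\bar p,\bar x)$ is surjective.

The graph of $S^e$ is the preimage of $\{0\}\times Z$ under the map $(p,x,\lambda)\mapsto(\mathcal L(p,x,\lambda),x,\lambda)$, whose derivative is surjective. The exact change of coordinates rule [18, Exercise 6.7] gives

$$\overline D^*S^e(\bar p,\bar x,\bar\lambda)(x^*,\lambda^*)=\{\nabla_pF(\bar p,\bar x)^Tu\mid-(x^*+H^Tu,\ \lambda^*+\nabla f(\bar x)u)\in\overline N_Z(\bar x,\bar\lambda)\}.\tag{12}$$

Under FRC, formulas (6) and (10) make (12) explicit in terms of the data at the reference point.

**Theorem 3** *Under (A), the following are equivalent:*

(i) *FRC holds at $(\bar x,\bar x^*)$;*

(ii) *$\mathcal M$ is calm at $(0,\bar p,\bar x,\bar\lambda)$;*

(iii) *estimate (3) holds for all $(x^*,\lambda^*)$.*

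*Proof* By [12, Proposition 2], surjectivity of $\nabla_pF(\bar p,\bar x)$ and calmness of $\mathcal N$ imply calmness of $\mathcal M$. So (i)⇒(ii) follows from Theorem 1. The implication (ii)⇒(iii) is [12, Theorem 5]. Its proof consists in applying the rule from [9] quoted above and does not use RMFCQ.

Assume (iii), and let $(x^*,w)\in\overline N_Z(\bar x,\bar\lambda)$. By (12), $0\in\overline D^*S^e(\bar p,\bar x,\bar\lambda)(-x^*,-w)$. Since $\nabla_pF(\bar p,\bar x)^T$ is injective, the corresponding vector $u$ in (3) is zero. Hence $x^*=\nabla f(\bar x)^Tv$ with $(w,v)$ satisfying (5). This is condition (iv) of Theorem 1. □

We now come to the main result.

**Theorem 4** *Under (A), $S^e$ has the Aubin property around $(\bar p,\bar x,\bar\lambda)$ if and only if FRC holds at $(\bar x,\bar x^*)$ and CFC holds for $(H,K)$.*

The necessity of FRC comes from the next lemma, in which $H$ may be any matrix.

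**Lemma 6** *Suppose that an $n\times n$ matrix $H$ satisfies*

$$u\in K_{Q,A},\quad H^Tu\in N_{Q,A}\quad\Longrightarrow\quad u=0\qquad\text{whenever }P\subset Q\subset A.\tag{13}$$

*Then FRC holds at $(\bar x,\bar x^*)$.*

*Proof* We verify condition (v) of Theorem 1. Let $P\subset Q\subset A$ and $x^*\in N_{Q,A}$. Then $A$ occurs as an active set arbitrarily close to $\bar x$. By (7), for $Q\subset Q'\subset A$ the cone $N_{Q',A}$ contains both $K_{Q',A}^\circ$ and $x^*+K_{Q',A}^\circ$.

First consider the subspace $T:=K_{A,A}$, which is the lineality space of $K_{Q,A}$. By (13) for the pair $(A,A)$, no nonzero $u\in T$ satisfies $H^Tu\in T^\perp$. Consequently,

$$\mathbb R^n=H^T(T)\oplus T^\perp.\tag{14}$$

Choose $u\in T$ with $H^Tu\in x^*+T^\perp\subset N_{A,A}$. Then $u=0$ by (13), and so $x^*\in T^\perp$.

If $K_{Q,A}=T$, we are done. Otherwise, $K_{Q,A}$ is the sum of its faces of the form $T+\mathbb R_+e$ with $e\notin T$. It suffices to show that $\langle x^*,e\rangle\le0$ for each such face.

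The face equals $K_{Q',A}$ for some $Q'$ with $Q\subset Q'\subset A$. By (14), we can add an element of $T$ to $e$ so that $H^Te\in T^\perp$. If $\langle H^Te,e\rangle\le0$, then $H^Te\in K_{Q',A}^\circ\subset N_{Q',A}$, contrary to (13). Thus $\langle H^Te,e\rangle>0$.

Suppose now that $\langle x^*,e\rangle>0$, and put $t:=\langle x^*,e\rangle/\langle H^Te,e\rangle>0$. The vector $tH^Te-x^*$ is orthogonal to $T$ and to $e$. Hence

$$H^T(te)\in x^*+K_{Q',A}^\circ\subset N_{Q',A},$$

which again contradicts (13). □

*Proof of Theorem 4* The graph of $S^e$ is locally closed. By the coderivative criterion [18, Theorem 9.40], the Aubin property is equivalent to $\overline D^*S^e(\bar p,\bar x,\bar\lambda)(0,0)=\{0\}$. In view of (12), this means that

$$(H^Tu,\nabla f(\bar x)u)\in\overline N_Z(\bar x,\bar\lambda)\quad\Longrightarrow\quad u=0.$$

Note that $\nabla f(\bar x)u\in W_{Q,A}$ if and only if $u\in K_{Q,A}$. So by (6), the Aubin property is equivalent to (13). By Lemma 6, it implies FRC.

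Under FRC, (10) and Lemma 1(i) turn (13) into

$$u\in K_Q-K_A,\quad H^Tu\in(K_Q-K_A)^\circ\quad\Longrightarrow\quad u=0\qquad(P\subset Q\subset A\in\mathcal J).$$

The pairs $K_A\subset K_Q$ run through all nested pairs of faces of $K$, so this is CFC. □

*Remark 1* FRC and CFC remain sufficient without surjectivity: apply Theorem 4 to $F(p,x)-p'$ and then fix $p'=0$. For necessity, surjectivity cannot simply be dropped, since $S^e$ is constant when $F$ does not depend on $p$.

In Example 1, take $F(p,x)=x-p$, $\bar p=0$ and $\bar\lambda=0$. Then $S^e$ has the Aubin property, and its multiplier sets $\{\lambda\ge0\mid\lambda_1-(1+p_1)\lambda_2=p_2\}$ are unbounded. On the other hand, MFCQ, convexity and strong monotonicity together are not enough.

*Example 2* Consider the inequalities $x_2\le0$, $x_2+x_1^2\le0$, $-x_1\le0$. Let $F(p,x)=x-p$, $\bar p=(0,1)$ and $\bar x=0$. MFCQ holds, and $S$ is the projection onto a convex set.

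The set $J=\{1,2\}$ belongs to $\mathcal J$. Here $C_J=\{0\}$, whereas $D_{J,B}$ is a curve for either basis $B$. So FRC fails. By Theorems 3 and 4, both estimate (3) and the Aubin property of $S^e$ fail at every multiplier.

The latter can be seen directly. The multipliers at $\bar p$ are $(t,1-t,0)$ with $0\le t\le1$, while $p=(\varepsilon,1)$ with $\varepsilon>0$ forces $\lambda_1=0$. △

Even when (3) is valid, it may fail to detect the Aubin property.

*Example 3* Consider the inequalities $x_1\le0$, $x_2\le0$, $x_1+x_2\le0$, with $F(p,x)=(x_1+2x_2,\,x_2)-p$ and the origin as reference point. FRC holds because $f$ is linear. The triangular system $y\in Hz+N_{\mathbb R^2_-}(z)$ is uniquely solvable, so CFC holds. Hence $S^e$ has the Aubin property. However, $u=(1,-1)$ and $v=(0,0,-1)$ satisfy the relations in (3) with $(x^*,\lambda^*)=0$. □△

Now let the data depend on an additional parameter $q$, which may enter the constraints arbitrarily. Suppose that $F(p,q,x)$ is $C^1$, $f(q,x)$ is $C^2$, and $f(\bar q,\bar x)=0$. Let $S^e(p,q)$ be the solution set of the KKT system with Lagrangian $F+\nabla_xf^T\lambda$. The objects $H$, $K$, $K_{Q,A}$ and $\mathcal J$ refer to $q=\bar q$. A tilde marks the objects associated with the constraint system in the joint variable $(q,x)$.

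**Theorem 5** *In this setting, let $\nabla_pF(\bar p,\bar q,\bar x)$ be surjective. Then $S^e$ has the Aubin property around $(\bar p,\bar q,\bar x,\bar\lambda)$ if and only if all of the following hold:*

(i) *$\operatorname{rank}\nabla f(\bar q,\bar x)=\operatorname{rank}\nabla_xf(\bar q,\bar x)$;*

(ii) *the system in the variable $(q,x)$ satisfies FRC at $((\bar q,\bar x),\nabla f(\bar q,\bar x)^T\bar\lambda)$;*

(iii) *CFC holds for $(H,K)$.*

*Proof* As in (12), the limiting normals to $\operatorname{gph}S^e$ at the reference point are the vectors

$$(\nabla_pF^Tu,\ \nabla_q\mathcal L^Tu+q^*,\ H^Tu+x^*,\ \nabla_xf\,u+w),\qquad(q^*,x^*,w)\in\overline N_{\tilde Z}(\bar q,\bar x,\bar\lambda).$$

By (6), the coderivative criterion reads

$$u\in K_{Q,A},\quad(q^*,H^Tu)\in\tilde N_{Q,A}\quad\Longrightarrow\quad(q^*,u)=0\qquad(P\subset Q\subset A).\tag{15}$$

Assume (15). The cone $\tilde N_{I,I}$ contains the range of $\nabla f(\bar q,\bar x)^T$. Taking $u=0$, we see that $\nabla_xf^Tv=0$ implies $\nabla_qf^Tv=0$. This is (i).

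Next, we claim that for some $k\in\mathbb N$ the matrix $\operatorname{diag}(k\,\mathrm{Id},H)$ satisfies (13) for the joint system. Otherwise, for one pair $(Q,A)$ and infinitely many $k$, there are $(v_k,u_k)\in\tilde K_{Q,A}$ with

$$(kv_k,H^Tu_k)\in\tilde N_{Q,A},\qquad\|(kv_k,u_k)\|=1.$$

Then $v_k\to0$, and any cluster point $(q^*,u)$ of $(kv_k,u_k)$ violates (15). This proves the claim, and Lemma 6 gives (ii).

It remains to show that (15) is equivalent to (iii) when (i) and (ii) hold. By (i), $\nabla_qf=\nabla_xf\,R$ at $(\bar q,\bar x)$ for some matrix $R$. Hence

$$\tilde{\mathcal J}=\mathcal J,\qquad\tilde K_{Q,A}^\circ=\{(R^Ty,y)\mid y\in K_{Q,A}^\circ\}.$$

By (10) and Lemma 1(i), condition (15) reduces to CFC. □

For canonical perturbations $f(x)+q$, condition (ii) is automatic and (i) is LICQ. So Theorem 5 contains both the classical situation of [6] and the fixed constraints of [12].

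## 5 Applications in second order analysis

We return to fixed constraints. Although the multipliers need not be unique, the Aubin property of $S^e$ forces uniqueness in the primal variable.

**Theorem 6** *Assume (A), and let $S^e$ have the Aubin property around $(\bar p,\bar x,\bar\lambda)$.*

(i) *$S^e$ has the Aubin property around $(\bar p,\bar x,\lambda)$ for every $\lambda$ with $(\bar x,\lambda)\in S^e(\bar p)$.*

(ii) *For each $r>0$ there are $L>0$ and a neighbourhood $U$ of $(\bar p,\bar x)$ such that $\|x-x'\|\le L\|p-p'\|$ whenever $(x,\lambda)\in S^e(p)$, $(x',\lambda')\in S^e(p')$, $(p,x),(p',x')\in U$ and $\|\lambda\|,\|\lambda'\|\le r$.*

*Proof* By Theorem 4, FRC and CFC hold.

(i) FRC does not depend on the choice of multiplier. To treat CFC, we use the invariance of the Hessian form that is familiar under constant rank assumptions (cf. [3,4]).

Put $H_\lambda:=\nabla_x\mathcal L(\bar p,\bar x,\lambda)$ and $\varphi:=\langle\lambda-\bar\lambda,f\rangle$. Then $\nabla\varphi(\bar x)=0$ and $\nabla^2\varphi(\bar x)=H_\lambda-H$. Since $K_{I^+(\lambda)}=K$, both multipliers vanish outside $\widehat P$. So $\varphi=0$ on $C_{\widehat P}$, whose tangent cone at $\bar x$ is $K$ by Lemma 2.

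It follows that $\langle\nabla^2\varphi(\bar x)z,z\rangle=0$ on $K$. By polarization, $H_\lambda$ and $H$ define the same bilinear form on $K-K$. Thus CFC holds for $(H_\lambda,K)$, and Theorem 4 applies.

(ii) Suppose the assertion fails. Then there are $(p_k,x_k,\lambda_k)$ and $(p_k',x_k',\lambda_k')$ in $\operatorname{gph}S^e$, with bounded multipliers, such that

$$(p_k,x_k),(p_k',x_k')\to(\bar p,\bar x),\qquad t_k:=\|x_k-x_k'\|>0,\qquad\|p_k-p_k'\|=o(t_k).$$

Passing to a subsequence, let $\lambda_k\to\lambda$, $\lambda_k'\to\lambda'$, $(x_k-x_k')/t_k\to h\ne0$, $I(x_k)=A$ and $I(x_k')=A'$. Both $\lambda$ and $\lambda'$ are multipliers at $(\bar p,\bar x)$. Since $A\supset I^+(\lambda)$ and $A'\supset I^+(\lambda')$, (9) gives $A,A'\in\mathcal J$. Subtracting the two KKT equations, we obtain

$$t_k^{-1}\nabla f(x_k')^T(\lambda_k-\lambda_k')\to-H_\lambda h.\tag{16}$$

We first represent this limit. The set $A\cap A'$ belongs to $\mathcal J$, and $x_k'\in C_{A\cap A'}$. Let $B$ be the basis of $A\cap A'$ given by FRC. The left-hand side of (16) can then be written as $\sum_i\mu_i^k\nabla f_i(x_k')$, where

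$$\mu_i^k\ge0\ \text{ on }A\setminus A',\qquad\mu_i^k\le0\ \text{ on }A'\setminus A,$$

and all other coefficients outside $B$ are zero.

The sequence $\mu^k$ is bounded. Otherwise, normalization gives a nonzero $\mu$ with the same sign pattern and $\sum\mu_ia_i=0$. Multiplying by $z_A-z_{A'}$ and using (4) shows that $\mu$ vanishes outside $B$, contrary to linear independence.

Take a cluster point of $\mu^k$ and split it into its positive and negative parts. This gives

$$-H_\lambda h=y-y',\qquad y\in\operatorname{cone}\{a_i,\ i\in A\},\quad y'\in\operatorname{cone}\{a_i,\ i\in A'\}.\tag{17}$$

We now decompose $h$. Let $J$ be the closure of $A\cup A'$. Since $\rho_{A\cup A'}(x_k)=O(t_k)$, (8) provides $\hat x_k\in C_J$ with $\|x_k-\hat x_k\|=O(t_k)$. Along a subsequence,

$$(x_k-\hat x_k)/t_k\to e\in K_{A,J},\qquad(x_k'-\hat x_k)/t_k\to e'\in K_{A',J}.$$

By Lemma 1(i), $z:=e+\tau z_J\in K_A$ and $z':=e'+\tau z_J\in K_{A'}$ for large $\tau$. Then $z-z'=h$, $y\in N_K(z)$ and $y'\in N_K(z')$. By (17), $H_\lambda z+y=H_\lambda z'+y'$. As $z\ne z'$, this contradicts the unique solvability implied by CFC for $(H_\lambda,K)$. □

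Next consider the multiplier sets

$$\Lambda(x,x^*):=\{\lambda\mid(x,\lambda)\in Z,\ \nabla f(x)^T\lambda=x^*\}.$$

**Theorem 7** *Let $f$ be twice continuously differentiable, and let $C$ have the error bound property at $\bar x$. Then FRC holds at $(\bar x,\bar x^*)$ if and only if there are $L>0$ and a neighbourhood $V$ of $\bar\lambda$ such that*

$$\Lambda(x,x^*)\cap V\subset\Lambda(y,y^*)+L(\|x-y\|+\|x^*-y^*\|)\mathbb B\tag{18}$$

*for all $(x,x^*),(y,y^*)\in\operatorname{gph}N_C$ near $(\bar x,\bar x^*)$.*

*Proof* If $(x,\lambda)\in Z$ and $y\in C$, then $\langle\lambda,f(y)-f(x)\rangle\le0$. By Lemma 4 and Taylor's formula, there is therefore a $\sigma>0$ such that

$$\langle x^*,y-x\rangle\le\sigma\|y-x\|^2\tag{19}$$

for $(x,x^*)\in\operatorname{gph}N_C$ near $(\bar x,\bar x^*)$ and $y\in C$ near $\bar x$.

Choose $\gamma>2\sigma$ so large that $H_0:=\gamma\,\mathrm{Id}+\sum\bar\lambda_i\nabla^2f_i(\bar x)$ is positive definite. Then CFC holds for $(H_0,K)$. Let $S_0$ and $S_0^e$ be the solution maps for $F_0(p,x):=\gamma(x-\bar x)-p$, with reference parameter $\bar x^*$.

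By (19), $\bar x$ is a strict local minimizer of $\frac\gamma2\|x-\bar x\|^2-\langle p,x\rangle$ on $C$ for $p=\bar x^*$. For nearby $p$, this function thus has local minimizers close to $\bar x$, and they belong to $S_0(p)$. Moreover, (19) gives

$$\langle p-p',x-x'\rangle\ge(\gamma-2\sigma)\|x-x'\|^2$$

for $(p,x),(p',x')\in\operatorname{gph}S_0$ near $(\bar x^*,\bar x)$. So $S_0$ has a single-valued Lipschitz localization $x(\cdot)$.

Put $x^*(p):=p-\gamma(x(p)-\bar x)$. The map $p\mapsto(x(p),x^*(p))$ is a bi-Lipschitz parameterization of $\operatorname{gph}N_C$ near $(\bar x,\bar x^*)$. Locally, $S_0^e(p)=\{x(p)\}\times\Lambda(x(p),x^*(p))$. Hence (18) is equivalent to the Aubin property of $S_0^e$, which by Theorem 4 is equivalent to FRC. □

**Corollary 2** *Assume (A), and let $C$ have the error bound property at $\bar x$, as is the case under RMFCQ. The following are equivalent:*

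(i) *$S^e$ has the Aubin property around $(\bar p,\bar x,\bar\lambda)$;*

(ii) *FRC holds at $(\bar x,\bar x^*)$, and $S$ has a single-valued Lipschitz localization around $(\bar p,\bar x)$;*

(iii) *FRC holds at $(\bar x,\bar x^*)$, and $S$ has the Aubin property around $(\bar p,\bar x)$.*

*Proof* We always have $S^e(p)=\{(x,\lambda)\mid x\in S(p),\ \lambda\in\Lambda(x,-F(p,x))\}$.

Under (i), FRC holds by Theorem 4, and $S(p)$ meets any given neighbourhood of $\bar x$ for $p$ near $\bar p$. By Lemma 4, all nearby solutions admit uniformly bounded multipliers. So Theorem 6(ii) gives (ii). The implication (ii)⇒(iii) is trivial. Finally, (iii)⇒(i) follows from (18) and the local Lipschitz continuity of $F$. □

**Corollary 3** *Let $f_0$ and $f$ be twice continuously differentiable, $F(p,x)=\nabla f_0(x)-p$ and $\bar p=0$. Let $\bar x$ be a local minimizer of $f_0$ on $C$ with multiplier $\bar\lambda$. Then $S^e$ has the Aubin property around $(0,\bar x,\bar\lambda)$ if and only if FRC holds at $(\bar x,-\nabla f_0(\bar x))$ and $H$ is positive definite on $K-K$.*

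*Proof* Positive definiteness on $K-K$ implies CFC, so sufficiency follows from Theorem 4.

Conversely, assume FRC and CFC. On $C_{\widehat P}$, the function $f_0+\langle\bar\lambda,f\rangle$ equals $f_0$, and the tangent cone to this set at $\bar x$ is $K$. Hence $\langle Hz,z\rangle\ge0$ on $K$.

Take a chain of faces $\Phi_0\subset\dots\subset\Phi_r=K$ that starts with the lineality space and whose dimensions increase by one. On $\Phi_0$, the form of $H$ is nonnegative, and it is nondegenerate by CFC. So it is positive definite there.

Suppose it is positive definite on $T:=\Phi_j-\Phi_j$. Write $\Phi_{j+1}-\Phi_j=T+\mathbb R_+e$, choosing $e$ so that $He\perp T$. Then CFC gives $\langle He,e\rangle>0$, and the form is positive definite on $T+\mathbb Re=\Phi_{j+1}-\Phi_{j+1}$. Induction completes the proof. □

We close by comparing these statements with the classical ones. At a local minimizer of a canonically perturbed program, the KKT map has the Aubin property exactly when LICQ and the strong second order sufficient condition hold [6,17]. Corollary 3 is the counterpart for fixed constraints, with FRC in the role of LICQ.

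For the primal map, Ma and Sun [14] proved that the Aubin property implies local single-valuedness over $C^2$-cone reducible convex sets, and showed that this fails for general convex sets. Under (A) and the error bound property, Corollary 2 gives the same implication when FRC holds, with $C$ not necessarily convex. It also shows that the Aubin property passes from $S$ to $S^e$ exactly when the calmness assumption of [12] is satisfied.
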